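\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TCP}{\mathrm{TCP}}
\newcommand{\SOL}{\mathrm{SOL}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\Q}{\mathrm{Q}}
\newcommand{\Ro}{\mathrm{R}_0}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bo}{\mathbf{0}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\begin{center}
{\large A Short Proof that Symmetric $\Q$-tensors of Rank Two are $\Ro$-tensors}\\[1ex]
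Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The $\Q$-property of a tensor $\A$ says that the complementarity problem $\TCP(\A,\bq)$ is solvable whatever the vector $\bq$. The $\Ro$-property says that $\TCP(\A,\bo)$ has no non-zero solution. Sharma and Palpandi proved that the first property implies the second for symmetric tensors of rank two and dimension two. We give a short proof that works in every dimension. After a normalization, it uses only two choices of $\bq$ and a few inequalities between two real numbers. We also show by an example that the rank hypothesis cannot be dropped.
\end{abstract}

\section{Introduction}

The data of a linear complementarity problem \cite{CPS} are a real $n\times n$ matrix $\mathbf{A}$ and a vector $\bq\in\R^n$. A solution is a vector $\bu\geq\bo$ for which $\mathbf{A}\bu+\bq$ is non-negative and orthogonal to $\bu$. Matrices for which a solution always exists form the class $\Q$, and matrices for which $\bq=\bo$ admits only the zero solution form the class $\Ro$. Neither class contains the other, but $\Q$ implies $\Ro$ under various structural hypotheses. Aganagi\'c and Cottle \cite{AC} showed this for $\mathrm{P}_0$-matrices, and Gowda \cite{Gowda} for symmetric copositive matrices.

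Replacing $\mathbf{A}\bu$ by the polynomial map $\A\bu^{m-1}$ of an order $m$ tensor gives the tensor complementarity problem. Song and Qi \cite{SQ} carried both classes over to this setting. Huang, Suo and Wang \cite{HSW} proved that the two classes agree among non-negative tensors and among strong $\mathrm{P}_0$-tensors, and that they differ among $\mathrm{P}_0$-tensors.

Sharma and Palpandi \cite{SP}, building on matrix results of Sivakumar et al.\ and Parthasarathy et al.\ (see the references in \cite{SP}), studied symmetric tensors of low rank. Their main theorem \cite[Theorem 7]{SP} states that a symmetric $\Q$-tensor of dimension two and symmetric rank two is an $\Ro$-tensor. Their proof, the only one we know of, rests on a permutation theorem and four lemmas that list the possible coordinate forms of a counterexample. Odd and even orders are then treated in separate theorems, by going through the possible supports of a solution and inverting $2\times2$ systems under several sign assumptions. The even case also uses the characterization of non-negative $\Q$-tensors from \cite{SQ}.

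Our proof begins, as theirs does, with a two-term decomposition of $\A$ and a non-zero solution $\bv$ of the homogeneous problem. The simplification comes from scaling the two generators so that $\bx^T\bv=\by^T\bv=1$, and then building the test vectors from the generators themselves. The scaling turns $\A$ into a positive multiple of $\bx^{\otimes m}-\by^{\otimes m}$. This tensor is copositive: for odd $m$ this is immediate, and for even $m$ it follows by taking $\bq=\bx+\by$. The choice $\bq=-\by$ then gives a contradiction. No supports are enumerated, no system is solved and no earlier theorem is used. Since coordinates never appear, the restriction to dimension two disappears as well.

Section 2 fixes the notation. Subsection 3.1 revisits rank one tensors for completeness. Subsection 3.2, which is independent of it, contains the proof of the main theorem (Lemma \ref{normal} and Theorem \ref{main}). Section 4 concludes.

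\section{Preliminaries}

Throughout, $m\geq2$ and $n\geq1$ are integers and all scalars are real. Inequalities between vectors are read componentwise, and $\be^{(j)}$ is the $j$th unit vector. For a tensor $\A=(a_{i_1\dots i_m})$ of order $m$ and dimension $n$, and for $\bu\in\R^n$, put
\[
(\A\bu^{m-1})_i=\sum_{i_2,\dots,i_m=1}^n a_{ii_2\dots i_m}u_{i_2}\cdots u_{i_m}.
\]
The solution set $\SOL(\A,\bq)$ of $\TCP(\A,\bq)$ consists of the vectors $\bu$ with
\[
\bu\geq\bo,\qquad \bw=\A\bu^{m-1}+\bq\geq\bo,\qquad \bu^T\bw=0.
\]
For $c>0$ we have $\SOL(c^{-1}\A,\bq)=\SOL(\A,c\bq)$.

\begin{definition}
We call $\A$
\begin{enumerate}
\item[(i)] a \emph{$\Q$-tensor} if $\SOL(\A,\bq)\neq\emptyset$ for all $\bq\in\R^n$;
\item[(ii)] an \emph{$\Ro$-tensor} if $\SOL(\A,\bo)=\{\bo\}$;
\item[(iii)] an \emph{$\mathrm{S}$-tensor} if $\A\bu^{m-1}>\bo$ for some $\bu>\bo$;
\item[(iv)] \emph{copositive} if $\bu^T\A\bu^{m-1}\geq0$ for all $\bu\geq\bo$;
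\item[(v)] \emph{positive} if $a_{i_1\dots i_m}>0$ for all indices.
\end{enumerate}
The least number of outer products $\bx^{(1)}\otimes\dots\otimes\bx^{(m)}$ that sum to $\A$ is written $\rank(\A)$.
\end{definition}

\subsection{Symmetric tensors}

Let $\mathrm{S}(m,n)$ be the space of tensors of order $m$ and dimension $n$ whose entries do not depend on the order of the indices. For $\bx\in\R^n$, the tensor $\bx^{\otimes m}\in\mathrm{S}(m,n)$ has entries $x_{i_1}\cdots x_{i_m}$.

\begin{definition}[see \cite{CGLM}]
The \emph{symmetric rank} $\Sym(\A)$ of $\A\in\mathrm{S}(m,n)$ is the least $r$ such that $\A$ is a linear combination of $r$ tensors of the form $\bx^{\otimes m}$.
\end{definition}

Thus $\Sym(\A)\leq2$ means that $\A=\lambda\bx^{\otimes m}+\mu\by^{\otimes m}$ for some $\lambda,\mu\in\R$ and $\bx,\by\in\R^n$. In that case
\begin{equation}\label{map}
\A\bu^{m-1}=\lambda(\bx^T\bu)^{m-1}\bx+\mu(\by^T\bu)^{m-1}\by .
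\end{equation}

\section{Main Results}

\subsection{Rank one symmetric tensors}

The following is \cite[Theorem 3]{SP}, with a sign condition added in (iv).

\begin{theorem}\label{one}
For $\A=\bz^{\otimes m}$ with $\bz\neq\bo$, these statements are equivalent.
\begin{enumerate}
\item[(i)] $\A$ is a $\Q$-tensor.
\item[(ii)] $\A$ is an $\mathrm{S}$-tensor.
\item[(iii)] $\A$ is positive.
\item[(iv)] $\A$ is an $\Ro$-tensor and $a_{1\dots1}\geq0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Either of (i) and (ii) provides $\bu$ with $\A\bu^{m-1}=(\bz^T\bu)^{m-1}\bz>\bo$; for (i), take a solution with $\bq<\bo$. Hence $\bz>\bo$, or else $m$ is even and $\bz<\bo$. This gives (iii).

Under (iv), $\bz^T\bu$ never vanishes on the convex set of non-zero vectors $\bu\geq\bo$, so $\bz>\bo$ or $\bz<\bo$. All entries of $\A$ are therefore non-zero and of the same sign as $a_{1\dots1}$. This gives (iii) again.

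Conversely, (iii) clearly implies (ii) and (iv). It also lets us assume $\bz>\bo$, after changing the sign of $\bz$ if necessary when $m$ is even. If $\bq\geq\bo$, then $\bo\in\SOL(\A,\bq)$. Otherwise choose $j$ minimizing $q_j/z_j$, and $t>0$ with $(tz_j)^{m-1}=-q_j/z_j$. For $\bu=t\be^{(j)}$ we get $\bw=\bq-(q_j/z_j)\bz\geq\bo$ and $w_j=0$. This proves (i).
\end{proof}

\begin{remark}
The sign condition is automatic for even $m$, but it is needed for odd $m$. For $m=3$ and $\bz=(-1,-1)^T$, every entry of $\A$ is $-1$, so $\A$ is an $\Ro$-tensor that is not positive.
\end{remark}

\subsection{Symmetric tensors with $\Sym(\A)\leq2$}

We first observe that symmetry alone does not make a $\Q$-tensor an $\Ro$-tensor, even in dimension two. The example adapts the equal-rows construction of Murthy, Parthasarathy and Ravindran \cite{MPR}, which was extended to tensors in \cite{HSW}. Here the two components of $\A\bu^3$ are only required to agree on the coordinate axes.

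\begin{example}\label{quartic}
Define $\A\in\mathrm{S}(4,2)$ by $a_{ijkl}=-5/3$ when exactly two of the indices equal $1$, and $a_{ijkl}=1$ otherwise. Then
\[
\A\bu^3=\begin{pmatrix}(u_1+u_2)^3-8u_1u_2^2\\ (u_1+u_2)^3-8u_1^2u_2\end{pmatrix}.
\]
This vanishes at $(1,1)^T$, so $\A$ is not an $\Ro$-tensor. Given $\bq$, let $q_j$ be its smallest component. If $q_j\geq0$, then $\bo$ is a solution. If $q_j<0$, then $\bu=(-q_j)^{1/3}\be^{(j)}$ is a solution, because it gives $w_i=q_i-q_j$ for $i=1,2$. So $\A$ is a $\Q$-tensor.
\end{example}

For symmetric rank at most two, a tensor of this kind would have a very simple form.

\begin{lemma}\label{normal}
Let $\A\in\mathrm{S}(m,n)$ be a $\Q$-tensor with $\Sym(\A)\leq2$, and suppose that $\bo\neq\bv\in\SOL(\A,\bo)$. Then there are $c>0$ and $\bx,\by\in\R^n$ with
\[
\A=c\,(\bx^{\otimes m}-\by^{\otimes m}),\qquad \bx^T\bv=\by^T\bv=1,\qquad \bx-\by\geq\bo .
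\]
\end{lemma}

\begin{proof}
Write $\A=\lambda\bx^{\otimes m}+\mu\by^{\otimes m}$. The numbers $c=\lambda(\bx^T\bv)^m$ and $c'=\mu(\by^T\bv)^m$ have sum $\bv^T\A\bv^{m-1}=0$. If both were zero, then $\lambda\bx^T\bv=\mu\by^T\bv=0$, and \eqref{map} would give $\bv^T\A\bu^{m-1}=0$ for every $\bu$. But a solution $\bu$ of $\TCP(\A,-\bv)$ has $\bv^T\A\bu^{m-1}\geq\bv^T\bv>0$. So we may label the two terms in such a way that $c=-c'>0$. Dividing $\bx$ by $\bx^T\bv$ and $\by$ by $\by^T\bv$ gives the first two assertions, and then $c(\bx-\by)=\A\bv^{m-1}\geq\bo$.
\end{proof}

We come to the main theorem. The case $n=2$, $\Sym(\A)=2$ is \cite[Theorems 5--7]{SP}.

\begin{theorem}\label{main}
Every $\Q$-tensor $\A\in\mathrm{S}(m,n)$ with $\Sym(\A)\leq2$ is an $\Ro$-tensor.
\end{theorem}

\begin{proof}
Suppose that $\bo\neq\bv\in\SOL(\A,\bo)$. Take $\bx,\by$ as in Lemma \ref{normal}, and scale $\A$ so that $c=1$. For any $\bu\geq\bo$ write $a=\bx^T\bu$ and $b=\by^T\bu$. Then $a\geq b$, since $\bx-\by\geq\bo$. If $\bu\in\SOL(\A,\bq)$, we also have
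\begin{equation}\label{sol}
\bw=a^{m-1}\bx-b^{m-1}\by+\bq\geq\bo,\qquad a^m-b^m+\bq^T\bu=0 .
\end{equation}

\emph{Step 1: $a^m\geq b^m$ for every $\bu\geq\bo$.} For odd $m$ this follows from $a\geq b$. For even $m$, consider a solution for $\bq=\bx+\by$. It satisfies
\[
(a^m-b^m)+(a+b)=0 .
\]
If $a+b>0$, then $a\geq|b|$ and the left side is positive. If $a+b<0$, then $|a|\leq-b$ and the left side is negative. Hence $a=-b\geq0$, and $\bw=(a^{m-1}+1)(\bx+\by)$. It follows that $\bx+\by\geq\bo$. Together with $\bx-\by\geq\bo$, this gives $a\geq|b|$ for every $\bu\geq\bo$, as required.

\emph{Step 2: the contradiction.} Consider a solution for $\bq=-\by$. By \eqref{sol} and Step 1,
\[
b=a^m-b^m\geq0,\qquad \bv^T\bw=a^{m-1}-b^{m-1}-1\geq0 .
\]
The second relation rules out $a=b$, so $a>b\geq0$. Therefore
\[
a^m\;\geq\;a\,(b^{m-1}+1)\;>\;b\,(b^{m-1}+1)\;=\;a^m,
\]
which is impossible.
\end{proof}

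\begin{remark}
Using a homogeneous solution to construct an unsolvable $\bq$ is an established strategy; see, for example, \cite[Theorem 3.1]{HSW} and \cite{SP}. The use of $\bq=-\bv$ in Lemma \ref{normal} is a form of the standard observation that $\Q$-tensors are $\mathrm{S}$-tensors \cite{SY}. Step 1 says that $\A$ is copositive. For $m=2$ one could then finish with Gowda's theorem \cite{Gowda} that a symmetric copositive $\Q$-matrix is strictly copositive. That theorem fails for tensors, because the tensor of Example \ref{quartic} has $\bu^T\A\bu^3=(u_1-u_2)^2(u_1^2+6u_1u_2+u_2^2)$.
\end{remark}

The same conclusion holds with rank in place of symmetric rank. For $n=2$ this is \cite[Corollary 2]{SP}. The comparison of the two ranks is known (compare \cite[Proposition 5.5]{CGLM}), and we include an argument over $\R$ to keep the paper self-contained.

\begin{corollary}
Every $\Q$-tensor $\A\in\mathrm{S}(m,n)$ with $\rank(\A)=2$ is an $\Ro$-tensor.
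\end{corollary}

\begin{proof}
By Theorem \ref{main} it suffices to show $\Sym(\A)\leq2$. For $m=2$ this is the spectral theorem. For $m\geq3$ write
\[
\A=\bx^{(1)}\otimes\dots\otimes\bx^{(m)}+\by^{(1)}\otimes\dots\otimes\by^{(m)} .
\]
Suppose that $\bx^{(k)}$ and $\by^{(k)}$ lie in a one-dimensional subspace $L$. Then so does every vector obtained from $\A$ by fixing all indices but the $k$th. By symmetry the same holds in every position, so $\A\in L^{\otimes m}$ and $\rank(\A)\leq1$. Hence each pair $\bx^{(k)},\by^{(k)}$ is linearly independent.

Given $i\neq j$, choose $k\notin\{i,j\}$ and $\bh$ with $\bh^T\bx^{(k)}=1$ and $\bh^T\by^{(k)}=0$. Contracting the $k$th index of $\A$ with $\bh$ shows that the non-zero tensor $\bigotimes_{l\neq k}\bx^{(l)}$ is symmetric. So $\bx^{(i)}$ and $\bx^{(j)}$ are parallel. In the same way $\by^{(i)}$ and $\by^{(j)}$ are parallel, and thus $\Sym(\A)\leq2$.
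\end{proof}

\section{Conclusion}

The theorem of Sharma and Palpandi follows from one normalization and the two test vectors $\bx+\by$ and $-\by$, and it holds in all dimensions. They asked in \cite[Section 4]{SP} whether $\Q$ still implies $\Ro$ when the symmetric rank is three or more. The tensor of Example \ref{quartic} has symmetric rank at least three by Theorem \ref{main}, so in general the answer is no. We have not settled the case in which the symmetric rank is exactly three.

\end{document}
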